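# Branch Flow Model for Radial Networks: Size-Independent Conditioning of Loss Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gan, Li, Topcu and Low gave four conditions under which loss minimization on a radial network without upper voltage limits is a convex problem. We prove that under the same conditions it is also well conditioned. At any fixed margin from voltage collapse, the Hessian of the AC loss is within a constant factor of its linearized counterpart. The factor depends on the margin, the range of $r/x$ and a bound on impedance times flow along a path, but not on the size or shape of the network. For uniform $r/x$ we find the best possible constants. If the whole control set keeps the margin, successive linearized quadratic programs therefore converge to the global AC optimum from any start. The rate depends only on these constants and on a bound on the prices of the lower voltage limits.

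## I. INTRODUCTION

Distribution circuits are usually optimized with one of two models due to Baran and Wu [2]. The branch flow model is accurate but nonlinear. Its lossless version, which we call the nominal model, turns loss minimization into a quadratic program. This paper asks how far apart the two optimization problems can be.

The nonlinear problem has a second-order cone relaxation [3]. Gan, Li, Topcu and Low [1] showed that it is exact, in the absence of upper voltage limits, under any of four conditions on the nominal flows and the $r/x$ ratios. Further conditions appear in [4]–[7]. For uniform $r/x$, the solvable injections form a convex set and a high-voltage solution exists throughout it [8], [9].

These results establish convexity but do not measure it. Explicit error bounds for linearized power flow, such as [10], require a smallness condition on the injections and concern voltages rather than curvature. The standard iteration bound for interior-point methods grows with the number of buses, and the iteration counts reported for the distributed method of [11] grow with the diameter of the network.

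We prove the following.

1. Under each of the four conditions, at any fixed margin from collapse, the AC and nominal loss Hessians agree up to a factor independent of the number of buses. The factor also depends on the range of $r/x$ and on a path sum of the nominal flows.
2. For uniform $r/x$, the ratio of the Hessians lies between $(1+\rho_-)^{-2}$ and $(1-\rho_+)^{-2}$. Here $\rho_+<1$ is the load as a fraction of the collapse load, and $\rho_-$ is the same quantity for the reversed injections. Reverse flow is unrestricted, and both constants are sharp.
3. When these bounds hold on the control set, successive linearization converges globally at a geometric rate. The rate is set by the bounds and by the largest voltage price.

To our knowledge, two-sided curvature bounds valid at every margin from collapse were not known. We count linearized problems and claim no record in running time; for nearly linear-time solvers on tree-like programs, see [12]. Our proofs borrow the least-element theory of Z-functions [13], the energy function of [14], and the standard analysis of composite minimization [15], [16]. The new step is to control all sensitivities by a single one, the sensitivity to the substation voltage.

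Section II sets up the model, and Section III states and proves the results. Section IV shows sharpness. Supporting lemmas are proved in the appendix.

## II. PROBLEM FORMULATION

### A. Branch flow model

The network is a tree on buses $0,\dots,n$, rooted at the substation $0$. Line $j$ joins bus $j$ to its parent $\pi(j)$, which we abbreviate by $i$. We write $e\preceq j$ if line $e$ lies on the path from $0$ to $j$, including $e=j$. Powers and impedances are vectors in $\mathbb R^2$.

TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| $z_j=(r_j,x_j)$ | impedance of line $j$, with $r_j,x_j>0$ |
| $s_j=(p_j,q_j)$ | net load at bus $j$ |
| $v_j,\ \ell_j$ | squared voltage and current magnitudes |
| $S_j=(P_j,Q_j)$ | sending-end flow on line $j$ |
| $\hat S_j=(\hat P_j,\hat Q_j)=\sum_{k\succeq j}s_k$ | nominal flow |
| $R_{jk}=\sum_{e\preceq j,\,e\preceq k}\lvert z_e\rvert$ | impedance shared by two paths |

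Given $s$ and $v_0>0$, a vector $\ell$ determines

$$\Lambda_j=\sum_{k\succeq j}z_k\ell_k,\qquad \Gamma_j=\sum_{\pi(k)=j}\Lambda_k,\qquad S_j=\hat S_j+\Lambda_j,\tag{1}$$

$$v_j=v_i-2z_j\cdot S_j+|z_j|^2\ell_j.\tag{2}$$

We call $\ell$ a *power flow* if all $v_j>0$ and

$$\ell_j=|S_j|^2/v_i,\qquad j=1,\dots,n.\tag{3}$$

Summing (2) along a path gives

$$v_j=\hat v_j-\sum_{e\preceq j}z_e\cdot(\Lambda_e+\Gamma_e),\qquad \hat v_j:=v_0-2\sum_{e\preceq j}z_e\cdot\hat S_e.\tag{4}$$

### B. Relaxation and loading

We call $\ell$ a *relaxed point* if all $v_j>0$ and (3) holds with "$\ge$". The *loading* of $s$ is

$$\rho(s):=\inf\{v_0>0:\ \text{a relaxed point exists for }(s,v_0)\}.$$

The relaxed triples $(\ell,s,v_0)$ form a convex cone, and raising $v_0$ keeps a point relaxed. Hence $\rho$ is convex and positively homogeneous. It is finite, because $\ell=\mathbf 1$ is relaxed for large $v_0$.

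The conditions of [1], each required on every line, are:

- **C1:** $\hat P_j\ge0$ and $\hat Q_j\ge0$.
- **C2:** $\hat P_j\ge0$, and $r/x$ is non-decreasing away from the substation.
- **C3:** $\hat Q_j\ge0$, and $r/x$ is non-increasing away from the substation.
- **C4:** $r/x$ is uniform.

The next lemma is the exactness theorem of [1] in the form we need. For C4, see also [8].

**Lemma 1:** *Fix one of C1–C4, and consider the pairs $(s,v_0)$ that satisfy it and have $v_0>\rho(s)$. For each pair, one power flow minimizes both components of every $\Lambda_j$ over all relaxed points. The Jacobian of (3) is nonsingular there, and this power flow locally coincides with an analytic function of $(s,v_0)$. The components of $\Lambda_j$ are convex in $(s,v_0)$ and non-increasing in $v_0$.*

From now on all variables refer to this power flow. By homogeneity, the load $ts$ can be served at $v_0=1$ if $0\le t<1/\rho(s)$, and cannot if $t>1/\rho(s)$. Thus $1-\rho(s)$ is the margin from collapse.

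Unless stated otherwise, $v_0=1$ and $\rho(s)<1$. A prime denotes $\partial/\partial v_0$ at fixed $s$. By (4), $v_j$ is concave in $v_0$, and it is positive for $v_0>\rho(s)$. Therefore

$$\Lambda_j'\le0,\qquad 1\le v_j'\le \frac{v_j}{1-\rho(s)}.\tag{5}$$

### C. Loss minimization

The AC loss and the nominal loss are

$$L(s):=\sum_j r_j\ell_j,\qquad N(s):=\sum_j r_j|\hat S_j|^2.$$

The form $N$ is positive definite. Let $\mathcal S$ be a compact convex set of loads that satisfy the same condition and have $\rho(s)<1$. Let $\underline v>0$. By Lemma 1, the loss minimization problem of [1] reduces to

$$\textbf{LMP:}\qquad \min_{s\in\mathcal S}\ L(s)\quad\text{s.t.}\quad v(s)\ge\underline v.$$

As in [1], there are no upper limits on $v$. The linear upper limits on $\hat v$ used in [4] may be included in $\mathcal S$.

## III. CONDITIONING OF LOSS MINIMIZATION

### A. Main results

We seek constants $m,M,M_v$ such that, for all $h\in\mathbb R^{2n}$ and $\nu\in\mathbb R^n_+$,

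$$m\,N(h)\le\tfrac12D^2L(s)[h,h]\le M\,N(h),\tag{6}$$

$$0\le-\tfrac12\sum_j\nu_j\,D^2v_j(s)[h,h]\le M_v\,\|R\nu\|_\infty\,N(h).\tag{7}$$

**Theorem 1:** *For every $\rho<1$, $A$ and $\gamma$ there is a constant $C(\rho,A,\gamma)$ with the following property. Let $s$ satisfy one of C1–C4 on any radial network, and suppose that*

$$\rho(s)\le\rho,\qquad \sum_{e\preceq j}|z_e||\hat S_e|\le A,\qquad |z_j|\le\gamma\min(r_j,x_j)\quad\text{for all }j.$$

*Then (6)–(7) hold with $1/m=M=M_v=C(\rho,A,\gamma)$.*

None of $\rho$, $A$, $\gamma$ needs to be small. Under C1 one may take $A=\gamma\rho/2$, since $\hat v_j>0$ whenever $v_0>\rho$. The constant produced by our proof is large, being exponential in a polynomial in $A$, $\gamma$ and $1/(1-\rho)$. For uniform lines the answer is exact.

**Theorem 2:** *Assume C4. Let $\rho_+:=\rho(s)<1$ and $\rho_-:=\rho(-s)$. Then (6)–(7) hold with*

$$m=\frac1{(1+\rho_-)^2},\qquad M=\frac1{(1-\rho_+)^2},\qquad M_v=\frac{2|z|}{r}\,\frac{(1+\rho_-)^2}{(1-\rho_+)^3},$$

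*where $|z|/r$ is the common value of $|z_j|/r_j$. The constants $m$ and $M$ are best possible, even on one-line networks.*

Note that $\rho_-$ may exceed $1$. Heavy generation can flatten the loss, but only proximity to collapse can make its curvature large.

We next turn these bounds into an algorithm. Given $s^t\in\mathcal S$ and parameters $\tau>0$ and $\Omega\ge0$, let $s^{t+1}$ solve

$$\begin{aligned}\textbf{QP:}\qquad\min_{s\in\mathcal S,\ b\ge0}\quad&DL(s^t)[s-s^t]+\tau N(s-s^t)+\Omega\,\mathbf 1\cdot b\\ \text{s.t.}\quad&v(s^t)+Dv(s^t)[s-s^t]+Rb\ge\underline v.\end{aligned}$$

Each step needs one power flow at $s^t$. If $\mathcal S$ is a box, QP is a quadratic program that can be written with $O(n)$ nonzero coefficients by linearizing (1)–(3). For $\Omega=0$ it is the nominal problem with a linear correction to the cost.

**Theorem 3:** *Suppose (6)–(7) hold throughout $\mathcal S$ with common constants, $m>0$. Let $s^*$ solve LMP with Lagrange multiplier $\nu^*\ge0$ for the voltage limits. Take $\Omega\ge2\|R\nu^*\|_\infty$ and $\tau=M+M_v\Omega$. Then, for every $s^0\in\mathcal S$,*

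$$N(s^t-s^*)\le\Delta_t:=\Big(\frac{\tau-m}{\tau+m}\Big)^tN(s^0-s^*).$$

*Moreover, $L(s^{t+1})\le L(s^*)+\tau\Delta_t$ and $\Omega\,(\underline v_j-v_j(s^{t+1}))\le2\tau R_{jj}\Delta_t$ for all $j$.*

A multiplier exists if some point of $\mathcal S$ meets the voltage limits strictly. The entry $(R\nu^*)_k$ measures the part of the price at bus $k$ that is due to those limits. If they are slack at $s^*$, we may take $\Omega=0$. Under C4, with $\rho(\pm s)\le\rho<1$ on $\mathcal S$, the contraction factor is then $2\rho/(1+\rho^2)$ on every network.

A single nominal problem is already accurate to second order in the loading.

**Corollary 1:** *Assume C4 and $\rho(\pm s)\le\rho<1$ on $\mathcal S$, and omit the voltage limits. If $\hat s$ minimizes $N$ over $\mathcal S$, then*

$$L(\hat s)-\min_{\mathcal S}L\le\Big(\frac{\rho}{1-\rho}\Big)^2N(\hat s).$$

### B. Proofs

*Proof of Theorem 1:* Lemma 2 in the appendix writes the Hessians as

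$$\tfrac12D^2L[h,h]=\sum_k\lambda_k\frac{|\xi_k|^2}{v_{\pi(k)}},\qquad-\tfrac12D^2v_j[h,h]=\sum_k\lambda_k^j\frac{|\xi_k|^2}{v_{\pi(k)}},\tag{8}$$

with nonnegative weights and $\xi$ linear in $h$. By (4) and (5), $1-\rho\le v_j\le1+2A$. By Lemma 5, up to factors depending only on $(\rho,A,\gamma)$:

- $\sum_k|z_k||\xi_k|^2$ is comparable to $N(h)$;
- $\lambda_k$ is comparable to $|z_k|$;
- $\lambda^j_k$ is at most $|z_k|R_{jk}$.

Substituting in (8) gives (6)–(7). $\square$

*Proof of Theorem 2:* Rotating all $z_j$ and $s_j$ by one angle preserves (1)–(3). So we may take $z_j=(\zeta_j,0)$, where $\zeta_j=|z_j|$. To prove (6), we drop the common factor $r/|z|$ and use $L=\sum\zeta_j\ell_j$ and $N=|g|^2$, where $g_j:=\sqrt{\zeta_j}\,\hat S_j$.

Let $a_j$ be the first component of $s_j$, and write $S_j=(F_j,\sigma_j)$. The component $\sigma_j$ equals its nominal value. Put $c_j:=v_i-\zeta_jF_j$. Then (1)–(3) give

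$$c_j^2+\zeta_j^2\sigma_j^2=v_iv_j,\qquad \zeta_j^2\ell_j=v_i+v_j-2c_j,\qquad a_j=\sum_{e\ni j}\frac{c_e-v_j}{\zeta_e},\tag{9}$$

where $e\ni j$ ranges over the lines at bus $j$. By Lemma 1 and (4), $c_j$ is concave in $v_0$ and $c_j'\ge1$. Also, $c_j$ is at most its value at $\ell=0$, which is $v_0$ plus a linear function of $s$.

*Step 1: a formula for the Hessian.* Locally write $v_j=e^{2X_j}$ and $(c_j,\zeta_j\sigma_j)=e^{X_i+X_j}(\cos\theta_j,\sin\theta_j)$. Use $X_0$ and $Y_j:=(X_i-X_j,\theta_j)/\sqrt{\zeta_j}$ as coordinates, and define

$$\mathcal E(Y,X_0):=\sum_j\frac{e^{2X_i}+e^{2X_j}-2e^{X_i+X_j}\cos\theta_j}{2\zeta_j}.$$

By (9), the power flow satisfies $\nabla_Y\mathcal E=g$ and $2\mathcal E=L$. Let $K:=D_Y^2\mathcal E$ there. Since $Y$ depends smoothly on $g$, the matrix $K$ is invertible and $\partial Y/\partial g=K^{-1}$.

Let $W(g,X_0)$ be the value of $\mathcal E-g\cdot Y$ at the power flow. Then $\nabla_gW=-Y$. At fixed $Y$, $\mathcal E$ is proportional to $e^{2X_0}$, so $\partial W/\partial X_0=2\mathcal E=L$. Exchanging derivatives gives

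$$\tfrac12D_g^2L=-\tfrac12\frac{\partial K^{-1}}{\partial X_0}=v_0\,K^{-1}K'K^{-1}.\tag{10}$$

*Step 2: the structure of $K$.* For a variation $(y,\vartheta)$ of $(X,\theta)$ with $y_0=0$, the second variation of $\mathcal E$ is

$$\sum_j\frac{2v_iy_i^2+2v_jy_j^2-c_j(y_i+y_j)^2+c_j\vartheta_j^2}{\zeta_j}+2\sum_j\sigma_j(y_i+y_j)\vartheta_j.$$

The last identity in (9) eliminates the voltages and leaves

$$\sum_jc_j\frac{(y_i-y_j)^2+\vartheta_j^2}{\zeta_j}-2\sum_ja_jy_j^2+2\sum_j\sigma_j(y_i+y_j)\vartheta_j.\tag{11}$$

Thus $K=\operatorname{diag}(c_jI_2)+B(s)$, where $B$ is symmetric, linear in $s$, and independent of $v_0$. In the semidefinite order, $K$ is therefore concave in $v_0$, and

$$K'\ge I,\qquad K\le v_0I+\hat B(s),\tag{12}$$

with $\hat B$ linear in $s$. The first inequality makes $K$ positive definite for large $v_0$. Being invertible, it stays so for all $v_0>\rho(s)$.

*Step 3: the bounds.* For $\rho_+<u<1$, concavity gives

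$$K(1)\ge K(u)+(1-u)K'(1)\ge(1-u)K'(1).$$

Hence $K\ge(1-\rho_+)K'\ge(1-\rho_+)I$ at $v_0=1$, and

$$K^{-1}K'K^{-1}\le(1-\rho_+)^{-1}K^{-1}\le(1-\rho_+)^{-2}I.$$

Now apply (12) to the load $-s$ at a substation voltage $u>\rho_-$. This gives $0\le uI-\hat B(s)$. So for the load $s$ at $v_0=1$ we have $K\le(1+\rho_-)I$, and

$$K^{-1}K'K^{-1}\ge K^{-2}\ge(1+\rho_-)^{-2}I.$$

With (10), this proves (6). Inequality (7) follows from (6), (8) and Lemma 6. Sharpness is shown in Section IV. $\square$

*Proof of Theorem 3:* We follow the minimax argument of [16, §2.3]. By linear programming duality,

$$\phi(w):=\max\{\nu\cdot w:\nu\ge0,\ R\nu\le\Omega\mathbf 1\}=\Omega\min\{\mathbf 1\cdot b:b\ge0,\ Rb\ge w\}.$$

Let $\Psi(s):=L(s)+\phi(\underline v-v(s))$. Let $\Psi_t$ be the same function with $L$ and $v$ linearized at $s^t$. Apply (6)–(7) for each admissible $\nu$ and take the maximum over $\nu$:

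$$\Psi_t(s)+mN(s-s^t)\le\Psi(s)\le\Psi_t(s)+\tau N(s-s^t).$$

The point $s^{t+1}$ minimizes the right side over $\mathcal S$, and $\Psi_t$ is convex. Since $\Psi(s^*)=L(s^*)$, we obtain

$$\Psi(s^{t+1})\le L(s^*)+(\tau-m)N(s^t-s^*)-\tau N(s^{t+1}-s^*).$$

On the other hand, $s^*$ minimizes the strongly convex function $L+\nu^*\cdot(\underline v-v)$ over $\mathcal S$, and $2\nu^*$ is admissible. Hence

$$\Psi(s)\ge L(s^*)+mN(s-s^*)+\tfrac12\phi(\underline v-v(s)).$$

Finally, $\phi(w)\ge\max(0,\Omega w_j/R_{jj})$, because $R_{kj}\le R_{jj}$. Combining the last two displays at $s=s^{t+1}$ gives all three claims. $\square$

*Proof of Corollary 1:* Use the inner product with $\|s\|^2=N(s)$. Since $DL(0)=0$, integrating (6) along the segment from $0$ to $\hat s$ gives $DL(\hat s)[d]=2\langle G\hat s,d\rangle$. Here $G$ is self-adjoint, with spectrum in $[(1+\rho)^{-1},(1-\rho)^{-1}]$. If $\hat s+d\in\mathcal S$, then $\langle\hat s,d\rangle\ge0$, so

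$$L(\hat s+d)-L(\hat s)\ge-\frac{2\rho}{1-\rho^2}\|\hat s\|\|d\|+\frac{\|d\|^2}{(1+\rho)^2}\ge-\frac{\rho^2}{(1-\rho)^2}\|\hat s\|^2.\qquad\square$$

## IV. CASE STUDY

We compare Theorem 2 with two uniform networks, in the rotated coordinates used above.

A single line with $\zeta=1$ and load $(a,\sigma)$ has $L=\frac12-a-\sqrt{\frac14-a-\sigma^2}$. At $\sigma=0$ and $0<a<\frac14$ we have $\rho_+=4a$. The extreme ratios of AC to nominal curvature are then $(1-\rho_+)^{-3/2}$ and $(1-\rho_+)^{-1/2}$. So a single line does not attain the bound $M$.

A long feeder whose lines become weaker outward does attain it in the limit. Fix $\rho>0$ and take a path of $n+1$ lines with $\zeta_k=2^k$. Choose $s$ so that $\hat S_k=(\rho/(2n\zeta_k),0)$ for $k\le n$ and $\hat S_{n+1}=0$. For the loads $\pm s$, we have $\hat v_k=v_0\mp\rho k/n$ for $k\le n$.

Put $\epsilon=n^{-3/2}$, and try $\ell_k=\epsilon/\zeta_k^2$ for $k\le n$ and $\ell_{n+1}=0$. Then $\zeta_k|\Lambda_k|\le2\epsilon$, so $v_k\ge\hat v_k-4n^{-1/2}$. This point is relaxed if all voltages exceed

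$$(\rho/(2n)+2\epsilon)^2/\epsilon=O(n^{-1/2}).$$

Since a relaxed point needs $\hat v_n>0$, it follows that $\rho(s)\to\rho$ and $\rho(-s)\to0$ as $n\to\infty$.

By Lemma 1, the power flow has $\ell_{n+1}=0$ and $v_n\to v_0\mp\rho$ for $v_0$ near $1$. (For the load $+s$ we take $\rho<1$.) These functions of $v_0$ are concave, so $v_n'\to1$.

In (11), the coordinates of line $n+1$ occur only in the first sum, with coefficient $c_{n+1}=v_n$. By (10), the ratio of curvatures in these directions is

$$v_n'/v_n^2\ \longrightarrow\ (1\mp\rho)^{-2}.$$

The load $+s$ shows that $M$ is sharp, and the load $-s$ shows that $m$ is sharp.

## V. CONCLUSION

Under the four conditions of [1], the AC loss has the curvature of the nominal loss up to a factor that does not grow with the network, once the margin, the range of $r/x$ and the path sums of the nominal flows are bounded. With uniform lines, the loadings of $s$ and $-s$ alone determine the best factor. Successive linearization inherits these bounds when the control set keeps its margin and the voltage prices are bounded. The best constants under C1–C3 remain open.

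## APPENDIX

*Proof of Lemma 1:* Let $\omega_j=x_j$ under C2, and $\omega_j=r_j$ otherwise. Change variables from $\ell$ to $f$ by

$$f_j=\delta_j+\omega_j\ell_j,$$

where $\delta_j=0$ under C1 and $\delta_j=\sum_{\pi(k)=j}f_k$ otherwise.

The components of each $\Lambda_j$ are nonnegative combinations of the $f_k$. This is clear under C1. Under C2, with $\chi_j=r_j/x_j$,

$$\Lambda_j=\frac{z_j}{\omega_j}f_j+\Big(\sum_{k\succ j}(\chi_k-\chi_{\pi(k)})f_k,\ 0\Big).$$

The case C3 is symmetric, and under C4 only the first term is present. By (4), every $v_j$ is non-increasing in $f$.

On $U:=\{f\ge0:v(f)>0\}$, define $\Phi_j(f):=\delta_j+\omega_j|S_j|^2/v_i$. The relaxed points are the $f\in U$ with $\Phi(f)\le f$. Each $\Phi_j$ is convex and nonnegative. It is also non-decreasing in $f_k$ for $k\ne j$, because such an $f_k$ affects only components of $S_j$ that are nonnegative on $U$.

It follows that the componentwise minimum of two relaxed points is relaxed. The relaxed points below a given one form a compact set, so there is a least relaxed point $f^*$. If $\Phi_j(f^*)<f_j^*$, we could lower $f_j^*$ slightly and remain relaxed. Hence $f^*$ is a power flow. The relaxed triples form a convex set that is preserved by raising $v_0$. So $f^*$ is convex in $(s,v_0)$ and non-increasing in $v_0$.

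Since $v_0>\rho(s)$, some $\bar f$ has $\Phi(\bar f)<\bar f$: take a relaxed point for a smaller $v_0$ and add a small constant to every $\ell_j$. Let $J:=I-D\Phi(f^*)$. Convexity gives

$$J(\bar f-f^*)\ge\bar f-\Phi(\bar f)>0.$$

A matrix with nonpositive off-diagonal entries that maps a nonnegative vector to a positive one has a nonnegative inverse [17, Ch. 6]. So $J^{-1}\ge0$.

The implicit function theorem now gives an analytic family of power flows $\tilde f$ for nearby $(s,v_0)$. If $s$ satisfies the condition, the Jacobian $\tilde J$ at $\tilde f$ has a nonnegative inverse by the same criterion. Convexity gives $\tilde J(f^*-\tilde f)\ge0$, so $f^*\ge\tilde f$. By minimality, $f^*=\tilde f$. $\square$

In what follows, replace (3) by $\ell_j=|S_j|^2/v_i+\varepsilon_j$. At $\varepsilon=0$, define

$$\lambda_k:=\partial L/\partial\varepsilon_k,\qquad\lambda_k^j:=-\partial v_j/\partial\varepsilon_k.$$

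A dot denotes the first-order variation caused by a load change $h$ and a source $\varepsilon$, with $v_0=1$ fixed. For $\varepsilon=0$, put $\xi_j:=\dot S_j-S_j\dot v_i/v_i$.

**Lemma 2:** *The numbers $\lambda_k$ and $\lambda_k^j$ are nonnegative, and (8) holds.*

*Proof:* The signs follow from $J^{-1}\ge0$, since $L$ and $-v_j$ are non-decreasing in $f$. Differentiate (1)–(3) twice in the direction $h$. Only (3) is nonlinear. So the second derivatives solve the linearized system with no load change and with sources

$$\varepsilon_j=D^2\big(|S_j|^2/v_i\big)\big[(\dot S_j,\dot v_i),(\dot S_j,\dot v_i)\big]=2|\xi_j|^2/v_i.\qquad\square$$

The derivative with respect to $v_0$ solves the homogeneous linearized system. We use it to make that system triangular.

**Lemma 3:** *Write $\dot v_j=v_j'\psi_j$ and $\dot S_j=\Lambda_j'\psi_i+\eta_j$, so that $\psi_0=0$. Put*

$$t_j:=\Gamma_j'/v_j',\qquad\tilde z_j:=z_j+|z_j|^2t_j,\qquad E_j:=\frac2{v_i}\tilde z_jS_j^T-2t_jz_j^T.$$

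*Then*

$$(I-E_j)\eta_j=h_j+\sum_{\pi(k)=j}\eta_k+\varepsilon_j\tilde z_j,\tag{13}$$

$$v_j'(\psi_j-\psi_i)=-2z_j\cdot\eta_j+|z_j|^2\big(2S_j\cdot\eta_j/v_i+\varepsilon_j\big),\tag{14}$$

$$\det(I-E_j)=\frac{v_i'/v_i}{v_j'/v_j}.\tag{15}$$

*Proof:* Linearizing (3) gives $\dot\ell_j=\ell_j'\psi_i+\kappa_j$, where $\kappa_j=2S_j\cdot\eta_j/v_i+\varepsilon_j$. Then (2) gives (14). The power balance $\dot S_j-z_j\dot\ell_j=h_j+\sum_{\pi(k)=j}\dot S_k$ becomes

$$\eta_j-z_j\kappa_j-\Gamma_j'(\psi_j-\psi_i)=h_j+\sum_{\pi(k)=j}\eta_k.$$

Inserting (14) gives (13).

Let $\beta:=1-2z_j\cdot S_j/v_i$. Expanding the $2\times2$ determinant gives

$$\det(I-E_j)=\beta(1+2z_j\cdot t_j)+2|z_j|^2S_j\cdot t_j/v_i.$$

Differentiate (3) and (2) in $v_0$, using $\Lambda_j'=v_j't_j+z_j\ell_j'$:

$$\beta\ell_j'=(2v_j'\,S_j\cdot t_j-\ell_jv_i')/v_i,\qquad(1+2z_j\cdot t_j)v_j'=v_i'-|z_j|^2\ell_j'.$$

Eliminating $\ell_j'$ yields $v_j'\det(I-E_j)=v_i'(\beta+|z_j|^2\ell_j/v_i)=v_i'v_j/v_i$. $\square$

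In Lemmas 4 and 5 we assume the hypotheses of Theorem 1. The letter $C$ denotes constants that depend only on $(\rho,A,\gamma)$. For scalar or vector data on the lines, let $\|y\|^2:=\sum_j|z_j||y_j|^2$. Define

$$w_j:=|S_j|+|\Lambda_j'|+|\Gamma_j'|,\qquad(Ty)_j:=w_j\sum_{e\preceq j}|z_e|y_e.$$

The adjoint of $T$ is $(T^*y)_j=\sum_{k\succeq j}|z_k|w_ky_k$.

**Lemma 4:** *We have $\sum_{e\preceq j}|z_e|w_e\le C$ for all $j$, and $\|T\|\le C$.*

*Proof:* By (4) and (5), $v_j$, $1/v_j$ and $v_j'$ are at most $C$. Every nonnegative $y\in\mathbb R^2$ satisfies $z_e\cdot y\ge|z_e||y|/\gamma$. Applying this to (4) and its derivative in $v_0$ gives

$$\sum_{e\preceq j}|z_e|\big(|\Lambda_e|+|\Lambda_e'|+|\Gamma_e'|\big)\le C.\tag{16}$$

The first claim follows.

Let $\mu_j$ be the sum of the two components of $-\Lambda_j'$. Differentiating (3) gives $\ell_j'\le2|S_j|\mu_j/v_i$. Hence

$$\sum_{\pi(k)=j}\mu_k=\mu_j+(r_j+x_j)\ell_j'\le(1+C|z_j|w_j)\mu_j.\tag{17}$$

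In particular, $|\Lambda_j'|+|\Gamma_j'|\le C\mu_j$.

Let $D_j\le C$ be the largest sum of $|z_k|w_k$ along a downward path that begins with line $j$. Induction from the leaves, using (17), gives

$$\sum_{k\succeq j}|z_k|w_k\mu_k\le\mu_jD_je^{CD_j}.$$

Also $\sum_{k\succeq j}|z_k||S_k|^2\le C|\Lambda_j|$ by (3). Since $w_k^2\le C(|S_k|^2+w_k\mu_k)$, we obtain

$$\sum_{k\succeq j}|z_k|w_k^2\le C(|\Lambda_j|+|\Lambda_j'|).$$

With (16), this shows

$$\sum_kR_{jk}|z_k|w_k^2=\sum_{e\preceq j}|z_e|\sum_{k\succeq e}|z_k|w_k^2\le C.$$

The nonzero eigenvalues of $TT^*$ are those of the matrix $(R_{jk}|z_k|w_k^2)$, whose row sums we have just bounded. $\square$

**Lemma 5:** *We have*

$$N(h)/C\le\|\xi\|^2\le CN(h),\qquad |z_k|/C\le\lambda_k\le C|z_k|,\qquad\lambda_k^j\le C|z_k|R_{jk}.$$

*Proof:* By Lemma 4, $|\tilde z_j|\le C|z_j|$ and $\|E_j\|\le C|z_j|w_j\le C$. By (15), $\det(I-E_j)\ge1/C$. Therefore $G_j:=(I-E_j)^{-1}$ satisfies $\|G_j-I\|\le C|z_j|w_j$. Every product of the $G_j$ along a path then has norm at most $C$.

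First let $\varepsilon=0$, and put $H_j:=\sum_{k\succeq j}h_k$. Equation (13) gives the two identities

$$\eta_j-H_j=(G_j-I)H_j+G_j\sum_{\pi(k)=j}(\eta_k-H_k),\qquad\eta_j-H_j=\sum_{k\succeq j}E_k\eta_k.$$

So $|\eta-H|$ is bounded, line by line, both by $CT^*|H|$ and by $CT^*|\eta|$. Thus $\|\eta\|$ and $\|H\|$ are comparable.

Next, $\xi_j-\eta_j=(\Lambda_j'-S_jv_i'/v_i)\psi_i$, so $|\xi_j-\eta_j|\le Cw_j|\psi_i|$. By (14), $|\psi_j-\psi_i|\le C|z_j||\eta_j|$. Hence $|\xi-\eta|\le CT|\eta|$. The same two inequalities give

$$|\psi_j|\le(1+C|z_j|w_j)|\psi_i|+C|z_j||\xi_j|,$$

and iterating along the path gives $|\xi-\eta|\le CT|\xi|$. Thus $\|\xi\|$ and $\|\eta\|$ are comparable. Since $N(h)\le\|H\|^2\le\gamma N(h)$, the first claim follows.

Now let $h=0$ and let $\varepsilon$ be the $k$th unit vector. By (13), $\eta_e=0$ unless $e\preceq k$, and $|\eta_e|\le C|z_k|$ on that path. If $e_1$ is the first line of the path, then $\lambda_k$ is the first component of $\eta_{e_1}$. So $\lambda_k\le C|z_k|$. By (14), $\psi$ changes only across lines $e\preceq k$, and by at most $C|z_e||z_k|$ on each. So $\lambda_k^j\le C|z_k|R_{jk}$.

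For the lower bound, use the variables of Lemma 1. We have $\dot f\ge0$, and row $e$ of the linearized system gives

$$J_{ee}\dot f_e\ge\omega_e\varepsilon_e+\dot\delta_e,\qquad J_{ee}\le1-2z_e\cdot S_e/v_{\pi(e)}\le1+C|z_e|w_e.$$

Hence $\dot f_k\ge\omega_k/C$. Under C1 this suffices, since $\lambda_k\ge\dot f_k$. Otherwise, following the path up to $e_1$ gives $\dot f_{e_1}\ge\omega_k/C$. Then $\lambda_k\ge(r_{e_1}/\omega_{e_1})\dot f_{e_1}\ge|z_k|/C$. $\square$

**Lemma 6:** *Under the hypotheses of Theorem 2,*

$$\lambda_k^j\le\frac{2|z|}{r}\,\frac{(1+\rho_-)^2}{1-\rho_+}\,R_{jk}\lambda_k.$$

*Proof:* For the load $-s$, all $\hat v_j$ are positive whenever $v_0>\rho_-$. So for the load $s$ we have $v_j\le\hat v_j\le1+\rho_-$. By (9), also $c_j\le1+\rho_-$.

Use the rotated coordinates, take $h=0$, and let $\varepsilon$ be the $k$th unit vector. The second row of each $E_j$ vanishes. So each $\eta_j$ lies on the first axis, where $I-E_j$ acts as multiplication by its determinant. By (13) and (15), the scalar $\eta_ev'_{\pi(e)}/v_{\pi(e)}$ is the same for all $e\preceq k$. Its value at the substation is $\bar\lambda:=(|z|/r)\lambda_k\ge0$.

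For $e\preceq k$, (14) now gives

$$\psi_e-\psi_{\pi(e)}\ge-\frac{2\zeta_ec_e\bar\lambda}{v_e'\,v_{\pi(e)}'}\ge-2\zeta_e(1+\rho_-)\bar\lambda.$$

Across all other lines $\psi$ is constant. Sum along the path to $j$. The claim follows from $\lambda_k^j=-v_j'\psi_j$ and $v_j'\le(1+\rho_-)/(1-\rho_+)$. $\square$
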